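# $d$-LINEAR GENERATION ERROR IS UNAVOIDABLE FOR DISTRIBUTED DIFFUSION MODELS WITH FEW COMMUNICATION ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a diffusion model is split among resource-constrained workers, the workers must synchronize repeatedly to generate one sample. With $Q$ rounds, the standard sampler has KL error of order $d/Q$ in dimension $d$. We ask whether local computation or longer messages can do better, and show that in the worst case they cannot. Suppose that each of a fixed number of workers has pruned a constant fraction of the score coordinates, and knows the others to inverse-polynomial $L^2$ accuracy. Then, for any fixed $\alpha<1/2$, every protocol with $Q\le d^{\alpha}$ rounds and polynomially long messages has worst-case generation error $d^{1-o(1)}/Q$. This holds for arbitrary masks and unlimited local computation, even for two workers holding independent patches. More generally, with messages of $2^{d^\rho}$ bits, $d^{(1-\rho)/2+o(1)}$ rounds are necessary and sufficient. The proof constructs distributions on $\mathbb R^d$ that release $d^{1/2-o(1)}$ secrets, one after another, as Gaussian noise is removed.

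## 1 INTRODUCTION

Diffusion models are increasingly run by several workers, none of which evaluates the whole model. DistriFusion (Li et al., 2024), for example, gives each device one patch of the image. The devices exchange information throughout the reverse process, and this synchronization limits the speedup.

Anonymous (n.d.) studied distributed diffusion models under arbitrary pruning. That work carries the $d$-linear generation error bound of Benton et al. (2024) over to distributed training, and points out that DistriFusion has no theory. It leaves open how much pruned workers must communicate in order to generate a sample.

There are reasons to hope that a few rounds suffice. A worker can take many local steps, predict the patches of the others, and send long summaries of what it will do. An unpruned worker needs no interaction at all. Lower bounds on score queries do not rule out these strategies, because a worker can query its own model without communicating.

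In this paper, we determine the number of rounds up to a factor $d^{o(1)}$. Our contributions are as follows:

- **We prove a generation error lower bound for all distributed samplers under arbitrary output pruning.** Pruning even 1% of the coordinates at each of a fixed number of workers forces error $d^{1-o(1)}/Q$ until $Q$ reaches $d^{1/2-o(1)}$. The same holds for balanced patch parallelism with any number of devices. To our knowledge, this is the first such bound that allows unlimited score queries and messages far longer than a sample.
- **We construct time-release codes of nearly optimal length.** Such a code releases $K$ secrets of $b$ bits at $K$ prescribed noise levels. For short secrets, giving each its own coordinates takes dimension about $K^3$. Our recursive construction takes dimension $K^2b$, up to a subpolynomial factor.

## 2 RELATED WORK

For a single worker, Benton et al. (2024) obtain KL error $\widetilde O(d/Q)$ from $Q$ steps without smoothness assumptions. Chen et al. (2026) reach high accuracy with $\widetilde O(d)$ score queries. Anari et al. (2025) use speculative rejection sampling to reach $\widetilde O(\sqrt d)$ parallel rounds. Our upper bounds adapt the first and third of these methods. We include them to show that the lower bound is tight.

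On the negative side, Xun & Price (2026) show that $\widetilde\Omega(\sqrt d)$ score queries are necessary, and Kou & Wang (2026) bound the number of rounds when the queries in each round are limited. Query complexity is studied further in arXiv:2612.31494 and arXiv:2612.27482. In our model queries are free. For discrete diffusion, arXiv:2612.09773 bounds rounds by comparing the mutual information across a cut with its bandwidth. In our hard instances with two patches, that mutual information is zero.

Our tools come from two other areas. Layered decoding and layered secrecy for a fixed number of Gaussian receivers were studied by Zou et al. (2015), building on wiretap coding (Wyner, 1975) and resolvability (Han & Verdú, 1993). We need the number of layers to grow almost as the square root of the length. Our recursion is similar in spirit to polarization with large random kernels (Guruswami et al., 2020). The communication argument is a version of pointer chasing (Nisan & Wigderson, 1993). It uses the density-restoring partitions of Göös et al. (2017), which Mao et al. (2025) applied to pointer chasing.

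## 3 PRELIMINARIES

### 3.1 DIFFUSION MODELS

The forward process is $\mathrm dX_t=-X_t\mathrm dt+\sqrt2\,\mathrm dB_t$ with $X_0\sim q_0$ on $\mathbb R^d$. Its marginal $q_t$ is the law of $e^{-t}(X_0+\sigma_tG)$, where $\sigma_t^2=e^{2t}-1$ and $G$ is standard Gaussian. With the denoiser $\psi_t(x)=\mathbb E[X_0\mid X_t=x]$, Tweedie's formula reads

$$\nabla\log q_t(x)=\frac{e^{-t}\psi_t(x)-x}{1-e^{-2t}}.\tag{1}$$

Thus score estimates and denoiser estimates determine each other. The squared score error is $(1+\sigma_t^2)\sigma_t^{-4}$ times the squared denoiser error. The target is the early-stopped law $q_\delta$, with $0<\delta\le1/16$.

### 3.2 DISTRIBUTED SAMPLING WITH ARBITRARY PRUNING

There are $N\ge2$ workers. Worker $n$ has a mask $m_n\in\{0,1\}^d$ and holds the function $s_n(x,t)\odot m_n$, where $s_n$ is a score estimate. Let $d_0$ be the smallest number of zeros in a mask. Let $\Gamma^*$ be the smallest number of workers that retain any one coordinate. Patch parallelism is the case in which the masks partition the coordinates.

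A **$(Q,M)$-protocol** has $Q$ rounds. In each round every worker broadcasts $M$ bits. These may depend in any measurable way on the worker's entire function, the earlier messages and shared randomness. The server then computes a sample from the messages and the shared randomness. We write $p$ for the law of that sample.

## 4 DISTRIBUTED SAMPLING OF DIFFUSION MODELS WITH ARBITRARY PRUNING

An *instance* is a data distribution and score estimates satisfying the following assumptions.

**Assumption 1 (Data Distribution).** *The law $q_0$ is supported on $[-8,8]^d$.*

**Assumption 2 (Score Accuracy).** *For a given $\varepsilon\in(0,1)$, every worker $n$ and every $t\ge\delta$,*
$$\mathbb E_{q_t}\big\|(s_n(X_t,t)-\nabla\log q_t(X_t))\odot m_n\big\|^2\le\varepsilon^2 .$$

Both assumptions are stronger than the usual ones, which strengthens a lower bound. Throughout, $c,C,C_0,C_1,C_2$ are positive universal constants, and

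$$L=\log\frac{d}{\varepsilon\delta},\qquad \Lambda=\exp\big(C_0\sqrt{\log d\,\log L}\big).$$

Note that $\Lambda=d^{o(1)}$ whenever $L=d^{o(1)}$.

**Theorem 1.** *Fix any masks and any $Q\ge1$, and let*
$$b=\Big\lfloor\frac{d_0}{N^3Q^2\Lambda}\Big\rfloor .$$
*Suppose that $b\ge C_0\log d$ and $M\le2^{b/2}$. Then for every $(Q,M)$-protocol there is an instance on which*
$$\mathrm{KL}(q_\delta\,\|\,p)\ \ge\ NQb\ \ge\ \frac{d_0}{2N^2Q\Lambda},\qquad \mathrm{TV}(q_\delta,p)\ge0.99 .$$

The bound does not involve $\Gamma^*$. It applies even if each coordinate is retained by all workers but one. The next theorem gives the matching protocols.

**Theorem 2.** *Let $\Gamma^*\ge1$ and $\ell=\log(1/\delta)$.*

*(a) For $\ell\le Q\le d$, there is a $(Q,CdL)$-protocol with $\mathrm{KL}(q_\delta\|p)\le C(d\ell^2/Q+N\varepsilon^2L)$ on every instance.*

*(b) If $N\varepsilon^2L\le c$ and $CL\le b\le d$, there is a $(\lceil C\ell\sqrt{d/b}\rceil,2^{Cb})$-protocol with $\mathrm{TV}(q_\delta,p)\le0.1$ on every instance.*

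Together, the two theorems determine the exponents.

**Corollary 1.** *Fix $\delta$ and $a\ge1$, let $\varepsilon=d^{-a}$, and let $d\to\infty$. Assume one of the following:*

- *$N$ is fixed, $\Gamma^*\ge1$ and $d_0=\Omega(d)$;*
- *the masks partition the coordinates into any number of patches, each of size at most $2d/3$.*

*Then the following hold.*

1. *Let $M=d^{\kappa}$ for a sufficiently large constant $\kappa$. For $Q=\lceil d^\alpha\rceil$ with $0<\alpha<1/2$, the minimax KL generation error is $d^{1-\alpha+o(1)}$. The least number of rounds that guarantees $\mathrm{TV}\le0.1$ is $d^{1/2+o(1)}$.*
2. *Let $M=2^{d^\rho}$ with $0<\rho<1$. The least number of rounds that guarantees $\mathrm{TV}\le0.1$ is $d^{(1-\rho)/2+o(1)}$.*

So below $\sqrt d$ rounds, one ordinary denoising step per round is optimal up to a factor $d^{o(1)}$.

**Remark 1 (Role of imperfect scores).** With two patches, our hard distribution is a product across the patches. If the scores were exact, each worker could generate its patch alone. An error of size $\exp(-d^{o(1)})$ already raises the cost to $d^{1/2-o(1)}$ rounds. The reason is that $L^2$ accuracy constrains a worker's model only where the *other* patch is typical for the current noise level.

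## 5 THEORETICAL GUARANTEE

This section outlines the arguments. Complete proofs are in Appendices B–G.

### 5.1 PROOF SKETCH OF THEOREM 1

For a signal $X$, call $Y_u=X+e^{-u}G$ its observation at *level* $u$. An observation can be degraded to any lower level by adding noise.

**Definition 1.** *A $(K,b,\eta)$-time-release code of length $D$ is a family of laws $\mu_z$ on $\mathbb R^D$, indexed by $z=(z_1,\dots,z_K)\in(\{0,1\}^b)^K$. For uniform $z$, $X\sim\mu_z$ and each $k=0,\dots,K$, we require:*

- *(Release) $z_{\le k}$ can be decoded from $Y_{k/K}$ with error probability at most $\eta$.*
- *(Secrecy) $\mathbb E_z\,\mathrm{TV}\big(\mathrm{Law}(Y_{k/K}\mid z),\ \mathrm{Law}(Y_{k/K}\mid z_{\le k})\big)\le\eta$.*

*We call $z_k$ the $k$-th layer.*

**Proposition 1.** *Let $L\le d$, $2\le K_0\le d$, $b\ge1$ and $\eta=(\varepsilon\delta/d)^{C_1}$, where $C_1\ge2$. If $C_0$ is large enough in terms of $C_1$, there is a $(K,b,\eta)$-time-release code with $K_0\le K\le d^2$, length $D\le K_0^2b\Lambda/64$, and support in $[-8,8]^D$.*

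**Sharpening the release times.** Suppose that a code has $K$ layers of $B$ bits. Each of its $KB$ bits passes from hidden to visible within a window of width $1/K$. We take about $B^2$ independent copies and rescale them slightly, which staggers their windows. The information carried by the $i$-th bits of all copies then grows by about $B$ over a prescribed interval of width $1/(KB)$. It also fluctuates by only about $B$.

A wiretap code on these $i$-th bits therefore yields a new layer, which again has $B$ bits. The number of layers is multiplied by $B$ and the length by about $B^2$. Iteration gives the exponents $1/3,2/5,3/7,\dots$, which tend to $1/2$.

**Locking the score estimates.** We place one code in a block of coordinates pruned by each worker. Between levels $(k-1)/K$ and $k/K$, secrecy implies that the score essentially depends only on the first $k$ layers. Release implies that the first $k-1$ layers of every block can be read from a typical input.

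Each worker's estimate reads these layers and uses them as an address in a private random table. The entry at the true address contains layer $k$ of the other blocks. All other entries are decoys. Generating a sample then requires following a chain of $K$ pointers, and no worker can take a step alone.

### 5.2 PROOF SKETCH OF THEOREM 2

Freezing the denoiser on each of $J$ windows costs $\widetilde O(d/J)$ in path KL, which gives (a). For (b), the workers evaluate $e^{O(b)}$ shared draft trajectories per round, and rejection sampling removes $b$ units of this cost. This takes $J+\widetilde O(d/(Jb))$ rounds, and we optimize over $J$.

## 6 CONCLUSION

Workers with pruned score estimates need $d^{1/2+o(1)}$ rounds of polynomially long messages to generate a sample in the worst case. With polynomially fewer rounds, the $d$-linear error of the standard sampler cannot be improved beyond a subpolynomial factor. Any guarantee of faster distributed generation must therefore use more than bounded data and $L^2$ score accuracy.

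## REFERENCES

- N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.
- Anonymous. $d$-linear generation error bound for distributed diffusion models. Manuscript, n.d.
- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
- F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
- A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory, 2022.
- M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
- V. Guruswami, A. Riazanov, M. Ye. Arıkan meets Shannon: polar codes with near-optimal convergence to channel capacity. STOC, 2020.
- T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inf. Theory, 1993.
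- Y. Kou, Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.
- M. Li et al. DistriFusion: distributed parallel inference for high-resolution diffusion models. CVPR, 2024.
- X. Mao, G. Yang, J. Zhang. Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing. ITCS, 2025.
- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
- A. Wyner. The wire-tap channel. Bell Syst. Tech. J., 1975.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
- S. Zou, Y. Liang, L. Lai, S. Shamai. An information theoretic approach to secret sharing. IEEE Trans. Inf. Theory, 2015.
- Finite-round theory of discrete diffusion: dependency depth and space-time information bounds. arXiv:2612.09773, 2026.
- Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
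- Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

# A NOTATION TABLE

| Notation | Description |
|---|---|
| $N,\ Q,\ M$ | Workers, rounds, bits per message |
| $d,\ d_0$ | Data dimension, least number of coordinates pruned by a worker |
| $\varepsilon,\ \delta$ | Score accuracy, early-stopping time |
| $Y_u$ | Observation with noise standard deviation $e^{-u}$ |
| $K,\ b,\ \eta,\ D$ | Layers, bits per layer, error and length of a code |
| $T_n$ | Private table of worker $n$ |

Logarithms and information quantities are natural unless a base is shown.

# B LAYERED RANDOM CODING

We first recall the standard one-shot bounds for channel coding and resolvability.

**Lemma 1.** *Let $U$ be uniform on a finite set and independent of $S$. Let $Y$ have density $\pi(\cdot\mid U,S)$, and put $\iota=\log\frac{\pi(Y\mid U,S)}{\pi(Y\mid S)}$. Let $U^1,\dots,U^R$ be independent copies of $U$, independent of $S$, and let $x>0$.*

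*(a) If $U^r$ is transmitted for a uniform $r$, then $r$ can be decoded from $(Y,S,U^1,\dots,U^R)$ with error probability at most $\mathbb P(\iota\le\log R+x)+e^{-x}$.*

*(b) $\mathbb E\,\mathrm{TV}\big(R^{-1}\sum_r\pi(\cdot\mid U^r,S),\ \pi(\cdot\mid S)\big)\le\mathbb P(\iota>\log R-x)+e^{-x/2}$.*

*Proof.* Let $\iota_r$ be $\iota$ evaluated at $U^r$.

(a) Output an index with $\iota_r>\log R+x$. An index that was not transmitted has $\mathbb Ee^{\iota_r}\le1$, so it passes this test with probability at most $e^{-x}/R$.

(b) Draw $Y\sim\pi(\cdot\mid S)$ independently of the codewords. The left side equals $\frac12\mathbb E|R^{-1}\sum_re^{\iota_r}-1|$. Split each $e^{\iota_r}$ according to whether $\iota_r>\log R-x$, and center both parts given $(Y,S)$. The large parts contribute at most $\mathbb P(\iota>\log R-x)$. Each small part has conditional second moment at most $Re^{-x}$, so their average has conditional variance at most $e^{-x}$. ∎

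**Lemma 2.** *Consider $J$ independent components. Component $i$ has independent uniform bits $U_{i,1},\dots,U_{i,K}$, and a signal $X^{(i)}$ drawn from a law that depends on these bits. Put*
$$F_k(u)=\sum_{i=1}^JI\big(U_{i,k};Y_u^{(i)}\mid U_{i,<k}\big).$$
*Suppose that $x\ge1$ and that, for every $k=1,\dots,K$,*
$$F_k\big(\tfrac kK\big)-F_k\big(\tfrac{k-1}K\big)\ge b+C_2(\sqrt{Jx}+x).\tag{2}$$
*Then some randomized encoding of $z$ into the bits makes $(X^{(1)},\dots,X^{(J)})$ a $(K,b,18K^2e^{-x/2})$-time-release code.*

*Proof.* Let $U_k=(U_{i,k})_{i\le J}$ be the $k$-th column. With all bits uniform, let $\iota_k(u)$ be the information density of $U_k$ and $Y_u$ given $U_{<k}$. It has mean $F_k(u)$ and is a sum of $J$ independent terms. Each term $\xi$ satisfies $\xi\le\log2$ and $\mathbb Ee^{-\xi}\le1$, so $\mathbb Ee^{|\xi|}\le3$. Bernstein's inequality gives

$$\mathbb P\big(|\iota_k(u)-F_k(u)|>\Delta\big)\le2e^{-x},\qquad\Delta=C(\sqrt{Jx}+x).\tag{3}$$

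Set $R_k=\lceil\exp(F_k(\frac{k-1}K)+\Delta+x)\rceil$. Choose independent uniformly random maps $\mathcal C_k:\{0,1\}^b\times[R_k]\to\{0,1\}^J$. To encode $z$, draw independent uniform $r_k\in[R_k]$ and set $U_k=\mathcal C_k(z_k,r_k)$. Averaged over the maps, the columns are independent and uniform.

*Release.* Given $Y_{k/K}$, decode $(z_j,r_j)$ for $j=1,\dots,k$ in turn. At step $j$, degrade the observation to level $j/K$ and use the earlier columns as side information. For large $C_2$, (2) gives
$$\log(2^bR_j)+x<F_j(j/K)-\Delta .$$
By Lemma 1(a) and (3), step $j$ with the true earlier columns fails with probability at most $3e^{-x}$. The total error is at most $3Ke^{-x}$.

*Secrecy.* Fix $z$ and the maps. Let $\nu_j$ be the law of $Y_{k/K}$ when columns $1,\dots,j$ are encoded and the later columns are fresh uniform bits. Then $\nu_K$ is the true law, and $\nu_k$ depends on $z$ only through $z_{\le k}$.

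For $j>k$, data processing bounds $\mathrm{TV}(\nu_j,\nu_{j-1})$ by the same distance at level $(j-1)/K$. By convexity, we may also condition on $U_{<j}$. Apply Lemma 1(b) to the $R_j$ codewords $\mathcal C_j(z_j,\cdot)$, and use (3). On average over the maps, $\mathrm{TV}(\nu_j,\nu_{j-1})\le3e^{-x/2}$.

Hence $\mathbb E\,\mathrm{TV}(\nu_K,\nu_k)\le3Ke^{-x/2}$. Averaging over $z_{>k}$ gives the same bound between $\mathrm{Law}(Y_{k/K}\mid z_{\le k})$ and $\nu_k$. So the expected secrecy error is at most $6Ke^{-x/2}$.

The sum of all release and secrecy errors has mean at most $9K(K+1)e^{-x/2}$. Fix maps for which the sum does not exceed its mean. ∎

# C PROOF OF PROPOSITION 1

The following lemma is the recursive step. The *amplitude* of a code is the largest absolute value of a coordinate of its signal.

**Lemma 3.** *Suppose there is a $(K,B,0.01)$-time-release code of length $D$. Then for all $b\ge1$ and $x\ge1$ there is a $(KB,\,b,\,18(KB)^2e^{-x/2})$-time-release code of length at most $CB(b+Bx)D$. Its amplitude is at most $e^{1/K}$ times that of the given code.*

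*Proof.* Put $K'=KB$. List the message bits of the given code layer by layer as $U_1,\dots,U_{K'}$, and let
$$f_i(u)=I(U_i;Y_u\mid U_{<i}).$$
Each $f_i$ is nondecreasing in $u$. Let $k=\lceil i/B\rceil$ be the layer that contains bit $i$.

By release and Fano's inequality, $f_i(k/K)\ge\log2-0.06$. By secrecy, every guess of $U_i$ from $(U_{<i},Y_{(k-1)/K})$ is wrong with probability at least $0.49$. The binary entropy of $\theta$ is at least $2\log2\cdot\min(\theta,1-\theta)$, so $f_i((k-1)/K)\le0.02\log2$. Since $i-B\le(k-1)B$ and $kB\le i+B$, we obtain

$$f_i\Big(\frac{i+B}{K'}\Big)-f_i\Big(\frac{i-B}{K'}\Big)\ge\frac12.\tag{4}$$

For each $s\in\{-B+1,\dots,B\}$, take $A$ independent copies of the code and multiply their signals by $e^{s/K'}$. Observing such a copy at level $u$ is equivalent to observing the original at level $u+s/K'$.

Use these $J=2AB$ copies as the components in Lemma 2, each with its $K'$ bits. The sum over $s$ telescopes, and (4) gives

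$$F_i\Big(\frac i{K'}\Big)-F_i\Big(\frac{i-1}{K'}\Big)=A\sum_{s=-B+1}^{B}\Big[f_i\Big(\frac{i+s}{K'}\Big)-f_i\Big(\frac{i+s-1}{K'}\Big)\Big]\ge\frac A2 .$$

Thus (2) holds for $A=\lceil C(b+Bx)\rceil$. The new length is $2ABD$, and the largest scale factor is $e^{B/K'}=e^{1/K}$. ∎

We now prove the proposition. Set
$$B=\big\lceil e^{\sqrt{\log d\log L}}\big\rceil\in[2,d],\qquad j=\lceil\log K_0/\log B\rceil,\qquad K=B^j .$$
Then $K_0\le K\le BK_0\le d^2$. Choose $x=O(L)$ so that $18d^4e^{-x/2}\le\eta$, and note that $\eta\le0.01$.

For the base case, apply Lemma 2 with one layer and with components $X^{(i)}=(-1)^{U_{i,1}}$. The mutual information of one component increases by a positive constant from level $0$ to level $1$. This gives a $(1,B,\eta)$-code of amplitude $1$ and length at most $CBx$.

Apply Lemma 3 $j$ times. Ask for $B$ bits per layer in the first $j-1$ applications and for $b$ bits in the last. The result is a $(K,b,\eta)$-code. Its amplitude is at most $\exp(1+B^{-1}+B^{-2}+\cdots)\le e^2<8$. Its length is at most

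$$CBx\,(CB^2x)^j\,b\ \le\ K_0^2\,b\,B^3(Cx)^{j+1}.$$

Finally, $j\le1+\sqrt{\log d/\log L}$ and $1\le\log L\le\log d$. Hence $B^3(Cx)^{j+1}=\exp(O(\sqrt{\log d\log L}))$, which is at most $\Lambda/64$ for large $C_0$. ∎

# D A POINTER-CHASING BOUND

Let $\Sigma=\{0,1\}^b$. Consider the tree whose nodes are the strings of length at most $K$ over the alphabet $\Sigma^N$. A table $T_n$ assigns an element of $\Sigma^{[N]\setminus\{n\}}$ to each internal node. It *agrees* with the edge from $v$ to $(v,\zeta)$ if $T_n(v)=(\zeta^j)_{j\ne n}$. It agrees with a leaf if it agrees with every edge on the path to that leaf.

In the *planted law*, a leaf $z$ is uniform. Given $z$, the tables are independent and uniform among those that agree with $z$. Worker $n$ sees only $T_n$.

**Lemma 4.** *Suppose that $K\ge8NQ$ and $2NQ(M+1+4N^2bK)\le2^b$. Under the planted law, a $(Q,M)$-protocol outputs $z$ with probability at most $2^{1-bK/4}$.*

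*Proof.* By fixing its coins, we may assume that the protocol is deterministic. Let the workers speak one at a time, for $NQ$ turns in all. Put
$$\beta=(N-1)b,\qquad\gamma=\frac1{2(N-1)^2}.$$

Let $\mathbb P_0$ be the law of independent uniform tables. Let $\mathcal A$ be the event that all tables agree with the output leaf. There are $2^{NbK}$ leaves, and all tables agree with a fixed leaf with $\mathbb P_0$-probability $2^{-N\beta K}$. Therefore

$$\mathbb P_{\rm planted}(\text{output}=z)=2^{N(N-2)bK}\,\mathbb P_0(\mathcal A).\tag{5}$$

**An augmented protocol.** We work under $\mathbb P_0$ and maintain a public node, the *cursor*, which starts at the root. Let $\mathcal X_n$ be the set of tables consistent with the announcements of worker $n$. Given the public history, the tables are independent and uniform on these sets. On its turn, worker $n$ does the following.

1. *Check.* It announces whether $T_n$ agrees with the edges that the cursor has crossed since the end of its previous turn, or since the start. If not, the run aborts.
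2. *Speak.* It sends its message from the original protocol.
3. *Split.* It partitions $\mathcal X_n$ greedily, with a fixed rule for ties. Let $\mathcal Y$ be the tables not yet assigned to a part. Consider the sets $I$ of internal nodes that are empty or form a subtree rooted at the cursor. Choose an inclusion-maximal such $I$ on which a fraction at least $2^{-(1-\gamma)\beta|I|}$ of $\mathcal Y$ takes one common assignment. The tables with that assignment form the next part. The worker announces the part containing $T_n$, and hence its set $I$. If $|I|>2^b$, the run stops with an *overflow*.
4. *Move.* If $I\ne\emptyset$, fresh public coins move the cursor to a uniformly random *exit*. An exit is a node outside $I$, with parent in $I$, such that the path to it from the cursor agrees with the announced assignment. There are between $1$ and $|I|2^b\le2^{2b}$ exits.

After the last turn, the run aborts unless the output leaf is in the subtree of the cursor. The cursor then moves to that leaf, and every worker performs a final check. If all checks pass, the run *finishes*.

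**Finishing is unlikely.** After step 4, consider any downward path with $h$ edges starting at the cursor. At most a fraction $2^{-(1-\gamma)\beta h}$ of $\mathcal X_n$ agrees with it. Otherwise its first $h$ nodes could be added to $I$, contrary to maximality. The same bound holds at the start, and $\mathcal X_n$ does not change before the worker's next check.

So a check of $h$ edges passes with conditional probability at most $2^{-(1-\gamma)\beta h}$. Let $H$ count the edges checked so far, with multiplicity. Then $2^{(1-\gamma)\beta H}$, set to zero after an abort or overflow, is a supermartingale. In a finished run, each of the $K$ edges is checked by at least $N-1$ workers. Hence

$$\mathbb P_0(\text{finish})\le2^{-(1-\gamma)\beta(N-1)K}=2^{-((N-1)^2-1/2)bK}.\tag{6}$$

**Overflow is unlikely.** Call a node *free* for worker $n$ if it lies in none of the sets $I$ that this worker has announced. These sets are disjoint, because the cursor exits each of them. Define
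$$\Phi_n=\beta\cdot\#\{\text{free internal nodes}\}-\log_2|\mathcal X_n| .$$
This quantity starts at zero and is always nonnegative.

Put $y=2N^2bK$. Steps 1 and 2 have at most $2^{M+1}$ outcomes. So, except with probability $2^{-y}$, they increase $\Phi_n$ by at most $M+1+y$. In step 3, except with probability $2^{-y}$, the table $T_n$ is assigned to a part while $|\mathcal Y|\ge2^{-y}|\mathcal X_n|$. In that case step 3 increases $\Phi_n$ by at most $y-\gamma\beta|I|$.

Suppose that none of these exceptions occurs. Since $\Phi_n\ge0$, every announced set satisfies $\gamma\beta|I|\le Q(M+1+2y)$. As $\gamma\beta\ge1/(2N)$, the hypothesis gives $|I|\le2^b$. Therefore

$$\mathbb P_0(\text{overflow})\le2NQ\,2^{-y}\le2^{-N^2bK}.\tag{7}$$

**Conclusion.** Fix tables in $\mathcal A$. They determine the output leaf. As long as the cursor is on the path to that leaf, every move has an exit on the same path. With probability at least $2^{-2bNQ}$, the coins always choose that exit. No check then fails, so the run either finishes or overflows. By (6) and (7),
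$$\mathbb P_0(\mathcal A)\le2^{2bNQ}\cdot2\cdot2^{-((N-1)^2-1/2)bK}.$$
Substituting into (5) gives the bound $2^{1+2bNQ-bK/2}\le2^{1-bK/4}$. ∎

# E PROOF OF THEOREM 1

We first convert secrecy into denoiser accuracy.

**Lemma 5.** *Let $\nu,\nu'$ be the densities of $X+\sigma G$ for two laws of $X$ on $[-8,8]^D$. Let $\psi,\psi'$ be the corresponding posterior means. Then*
$$\mathbb E_\nu\|\psi-\psi'\|^2\le CD(1+\sigma)\sqrt{\mathrm{TV}(\nu,\nu')}.$$

*Proof.* Put $g=\nu-\nu'$. The identity $\nu\psi=y\nu+\sigma^2\nabla\nu$ and its analogue for $\nu'$ give
$$\nu\,(\psi-\psi')=\sigma^2\nabla g+(y-\psi')g .$$
By Taylor's formula, $\|\partial_ig\|_1\le2\|g\|_1/r+r\|\partial_i^2g\|_1$ for every $r>0$. Also $\|\partial_i^2g\|_1\le4/\sigma^2$. Taking $r=\sigma\|g\|_1^{1/2}$ gives $\sigma^2\|\partial_ig\|_1\le6\sigma\|g\|_1^{1/2}$.

Cauchy–Schwarz and $|g|\le\nu+\nu'$ give $\|(y_i-\psi_i')g\|_1\le C(1+\sigma)\|g\|_1^{1/2}$. Finally, use $|\psi_i-\psi'_i|^2\le16|\psi_i-\psi_i'|$ and sum over $i$. ∎

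**The data.** The hypothesis on $b$ implies $L\le d$ and $8NQ\le d$. Apply Proposition 1 with $K_0=8NQ$. It gives a $(K,b,\eta)$-code of length $D\le d_0/N$.

Choose disjoint blocks $P_1,\dots,P_N$ of $D$ coordinates such that $m_n$ vanishes on $P_n$. This can be done greedily, since each mask has at least $ND$ zeros.

Draw $(z,T_1,\dots,T_N)$ from the planted law, and write $z^j=(z_1^j,\dots,z_K^j)$. Under $q_0$ the blocks are independent, block $P_j$ has law $\mu_{z^j}$, and all remaining coordinates are zero. Assumption 1 holds.

**Decoders.** Fix a decoder for each level $k/K$. At a higher level, decode the first $k$ layers as follows. Consider degrading the observation to level $k/K$, and return the most likely output of the fixed decoder. This rule is deterministic. Whenever it is wrong, the fixed decoder is wrong with conditional probability at least $1/2$. So, for each message, the error probability at most doubles.

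Let $e(z)$ be the sum, over all blocks $j$ and all $k$, of the release error and the secrecy distance conditional on $z^j$. Then $\mathbb Ee(z)\le2N(K+1)\eta\le4d^3\eta$. With probability at least $2/3$,

$$e(z)\le\eta':=12d^3\eta.\tag{8}$$

**The score estimates.** Given $(x,t)$, view $e^tx$ as an observation at level $u=-\log\sigma_t$. Let $k=\min\{K,\max\{1,\lceil Ku\rceil\}\}$. Worker $n$'s denoiser is defined in three steps.

1. Decode the first $k-1$ layers of every block, obtaining a node $\hat z_{<k}$.
2. Read $(\hat z_k^j)_{j\ne n}=T_n(\hat z_{<k})$.
3. On each block $P_j$ with $j\ne n$, return the posterior mean for the code with first $k$ layers $\hat z^j_{\le k}$ and uniform later layers. Return zero elsewhere.

Define $s_n$ from this denoiser by (1). It depends on the instance only through $T_n$.

Suppose that (8) holds. Under $q_t$, step 1 is correct except with probability $2\eta'$. When it is correct, step 2 returns the true layer $k$.

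On each block, the law of the observation given $z^j$ is within total variation $\eta'$ of its law given $z^j_{\le k}$. For $k<K$ this follows from $u\le k/K$ and data processing. For $k=K$ the two laws coincide.

Block $P_n$ is masked out. So Lemma 5 bounds the mean squared error of the masked denoiser by $Cd(1+\sigma_t)\sqrt{\eta'}+512d\eta'$. Since $\sigma_t^2\ge2\delta$, the mean squared score error is at most $Cd\sqrt{\eta'}/\delta^2$ for all $t\ge\delta$. For large $C_1$ this is at most $\varepsilon^2$, and $\eta'\le10^{-3}$. Thus (8) implies Assumption 2.

**The generation error.** Since $\delta\le1/16$, we have $\sigma_\delta\le e^{-1}$, so time $\delta$ has level at least $1$. Let $E_z$ be the set of $x$ for which decoding all $K$ layers of all blocks of $e^\delta x$ returns $z$. Under (8), $q_\delta(E_z)\ge1-2\eta'$.

Applying the same decoder to the server's sample turns any sampling protocol into a protocol for the game of Appendix D. Lemma 4 applies, because $K\ge 8NQ$ and
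$$2NQ(M+1+4N^2bK)\le2d(2^{b/2}+1+4d^5)\le2^b .$$
Hence $\mathbb E\,p(E_z)\le2^{1-bK/4}$. With probability at least $2/3$, we therefore have $p(E_z)\le6\cdot2^{-bK/4}$.

Some instance satisfies both this inequality and (8). On that instance, $\mathrm{TV}(q_\delta,p)\ge0.99$, and data processing gives
$$\mathrm{KL}(q_\delta\|p)\ge q_\delta(E_z)\log\frac1{p(E_z)}-\log2\ge\frac{bK}8\ge NQb .\qquad∎$$

# F PROOF OF THEOREM 2

We use the standard stochastic localization representation (El Alaoui & Montanari, 2022). Let $W_\lambda=\lambda X_0+B_\lambda$ and $\phi_\lambda=\mathbb E[X_0\mid W_\lambda]$. Then $\phi_\lambda$ is a martingale, and $\mathrm dW_\lambda=\phi_\lambda\mathrm d\lambda+\mathrm dB'_\lambda$ for a Brownian motion $B'$. At $\lambda_*=\sigma_\delta^{-2}$, the vector $e^{-\delta}W_{\lambda_*}/\lambda_*$ has law $q_\delta$. Moreover,
$$v(\lambda):=\mathbb E\|X_0-\phi_\lambda\|^2\le\min\{64d,d/\lambda\}\le\frac{65d}{1+\lambda}.$$

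**Part (a).** Put $\ell_*=\log(1+\lambda_*)\le\ell$. For $J\ge\ell$, define a grid by $1+\lambda_j=e^{j\ell_*/J}$. Its steps satisfy $\gamma_j:=\lambda_{j+1}-\lambda_j\le2(1+\lambda_j)\ell_*/J$.

Assign each coordinate to one worker that retains it. For $j\ge1$, let $\hat\phi_j$ be the resulting denoiser estimate at $W_{\lambda_j}$, clipped to $[-8,8]^d$ and rounded to $O(L)$ bits per coordinate. Put $\hat\phi_0=0$. The $J$-step sampler uses drift $\hat\phi_j$ on $[\lambda_j,\lambda_{j+1})$.

By the martingale property and summation by parts, freezing the exact drift costs at most
$$\sum_j\gamma_j\big(v(\lambda_j)-v(\lambda_{j+1})\big)\le\frac{2\ell}J\Big(v(0)+\sum_j\gamma_jv(\lambda_{j+1})\Big)\le\frac{Cd\ell^2}J .$$

Before rounding, the mean squared denoiser error at $\lambda_j$ is at most $N\varepsilon^2/(\lambda_j(1+\lambda_j))$. Since $\lambda_j\ge j\ell_*/J$, step $j\ge1$ contributes at most $2N\varepsilon^2/j$. Step $0$ contributes $O(d\ell/J)$, and rounding contributes at most $\varepsilon^2$ in total. Under the true process, therefore,

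$$\mathcal E_J:=\mathbb E\sum_j\int_{\lambda_j}^{\lambda_{j+1}}\|\phi_\lambda-\hat\phi_j\|^2\mathrm d\lambda\le C\Big(\frac{d\ell^2}J+N\varepsilon^2\log(eJ)\Big).\tag{9}$$

The drifts are bounded, so Girsanov's theorem bounds the KL divergence from the true path law to that of the sampler by $\mathcal E_J/2$. With shared Gaussian noise, each step takes at most one round of $CdL$-bit messages. Taking $J=Q$ proves (a).

**Part (b).** Let $J_0=\lceil\ell\sqrt{d/b}\rceil$, and call the steps of the $J_0$-grid *windows*. Choose a multiple $J=(d/\delta)^{O(1)}$ of $J_0$ such that $\mathcal E_J\le10^{-3}$ and $256d\gamma_j\le1$ for all $j$. By Pinsker's inequality, the $J$-step sampler is within total variation $0.02$ of the true path law. We simulate this sampler.

Let $w(j)$ be the first step of the window containing step $j$. Give step $j$ the *cost* $\gamma_j\|\hat\phi_j-\hat\phi_{w(j)}\|^2$, which is at most $1$. Under the true law, the total cost has mean at most $2\mathcal E_J+2\mathcal E_{J_0}=O(bJ_0)$. So under the $J$-step sampler it is $O(bJ_0)$ with probability at least $0.97$.

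End a *segment* when its cost reaches $b$ or its window ends. With the same probability, there are $O(J_0)$ segments.

To simulate a segment, generate $\lceil e^{4b}\rceil$ drafts from shared noise, using the frozen drift $\hat\phi_{w(j)}$. In one round, the workers broadcast their denoiser coordinates along every draft. Everyone can then compute the stopping point of each draft, and the likelihood ratio $\mathcal R$ of the $J$-step sampler to the draft law up to that point.

A segment costs at most $b+1$, so the Gaussian exponential martingale gives $\mathbb E_{\rm draft}\mathcal R^2\le e^{b+1}$. Accept each draft with probability $\min\{1,\mathcal Re^{-2b-1}\}$, and keep the first one accepted. Its law is within total variation $\mathbb E_{\rm draft}(\mathcal R-e^{2b+1})_+\le e^{-b}$ of the desired segment law. The probability that no draft is accepted is at most $e^{-b}$.

One further round per window announces the frozen drift. Stop after $O(J_0)$ rounds, with an arbitrary output if the simulation is unfinished. Each message has at most $2^{Cb}$ bits. The total error is at most $0.02+0.03+O(J_0e^{-b})\le0.1$. ∎

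# G PROOF OF COROLLARY 1

Here $L=O(\log d)$, $\Lambda=d^{o(1)}$ and $N\varepsilon^2L\to0$. The upper bounds follow from Theorem 2, with $b=CL$ or $b=d^\rho/C$ in part (b).

For the lower bounds with fixed $N$, take $Q=\lceil d^\alpha\rceil$ in Theorem 1, so that $b=d^{1-2\alpha-o(1)}$. Its hypotheses hold for polynomial $M$ when $\alpha<1/2$. They hold for $M=2^{d^\rho}$ when $\alpha<(1-\rho)/2$.

For a partition into patches, some union of patches has between $d/3$ and $2d/3$ coordinates. Merge the workers inside this union, and merge those outside it. This gives two workers with $d_0\ge d/3$ and messages of at most $dM$ bits, to which Theorem 1 applies. Restricting their score estimates to the original patches preserves Assumption 2. ∎

# H SOME ADDITIONAL DISCUSSION

**Changing the noise schedule.** The lower bound uses the fact that all coordinates share one noise level. Suppose instead that worker $n$ had accurate scores for the conditional law of its patch given the finished patches $1,\dots,n-1$. The workers could then generate their patches in turn, in $N$ rounds. So for small $N$, changing what is trained can remove a cost that no change of sampler can remove.

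**Limitations.** Our results concern generation, with masks acting on output coordinates. They do not analyze training. The hard score estimates use very large tables, and we do not claim that trained networks behave like them. Finally, the upper and lower bounds differ by a factor $\exp(O(\sqrt{\log d\log\log d}))$. Whether this gap can be made polylogarithmic remains open.
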